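# Sharp error amplification in regression methods for stochastic control

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C40, 65C05, 42B08.

*Key words and phrases.* Stochastic control, regression Monte Carlo, error propagation, lower bounds, maximal inequalities.

**Abstract.** Regression methods for stochastic control simulate under one reference measure, fit $K$ basis functions for every action, and maximize over the actions. Belomestny, Kolodko and Schoenmakers bounded the growth of the error by $K^{1/2}$ per time step. We determine the exact worst-case order of this factor for value iteration. We assume a fixed horizon, bounded values and bases, $M\ge K^2\log M$ fresh paths per step, and bounded likelihood ratios forming a VC class of exponent $\nu$. The order is $1$ for $\nu<2$, $\log K$ for $\nu=2$, and $K^{1/2-1/\nu}$ for $\nu>2$. The lower bounds hold even when all continuation values vanish and the likelihood ratios are arbitrarily close to one. They extend to the controls computed by double regression and by a Longstaff–Schwartz scheme. For trigonometric bases and $\nu\ge2$ control variables entering in a Lipschitz way, the factor equals the $L_\nu$ norm of the regression projection, up to logarithms.

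## 1 Introduction

The methods of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) solve optimal stopping problems by backward regression. Belomestny, Kolodko and Schoenmakers (2009), cited below as BKS, extended them to controlled Markov chains. A sample from a reference measure serves all actions at once, through likelihood ratios. For $K$ basis functions, $M$ paths and $T$ dates, their Corollary 4.8 gives the error bound
$$O\big(K^{T/2}(\gamma_K+K^2/\sqrt M)\big),$$
where $\gamma_K$ measures how well the basis approximates the true continuation values. In optimal stopping, the factor lost at each step does not depend on $K$; see Egloff (2005). This raises the question whether $K^{T/2}$ belongs to the algorithm or only to its analysis.

Later upper bounds avoid such a factor by asking more of the basis. It must approximate the Bellman image of every function that the algorithm might produce. This is the approach of Munos and Szepesvári (2008), Belomestny and Schoenmakers (2022), Haußmann, Çelikok and Kandemir (2026), and Xi and Xie (2026).

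Without that requirement, Wang, Foster and Kakade (2021) obtained geometric error growth from states outside the support of the data. Perdomo et al. (2022) characterized the instability of linear policy evaluation. Foster et al. (2022) proved lower bounds under concentrability, using data on states that no policy reaches. Xie and Jiang (2021) gave a positive result under stronger coverage, for a different algorithm. These results do not decide the question above, where every controlled transition has a bounded density with respect to the simulated one.

We show that the answer depends on the size of the control set. Let $\nu$ be the covering exponent of the likelihood ratios. For a Lipschitz parametrization, $\nu$ can be taken to be the number of control variables. Put
$$\Lambda_\nu(K)=\begin{cases}1,&\nu<2,\\ \log K,&\nu=2,\\ K^{1/2-1/\nu},&\nu>2.\end{cases}$$
Under the boundedness and sampling assumptions of Sections 2 and 3, the error of value iteration is at most a constant times
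$$\Lambda_\nu(K)^{T-1}\big(\gamma_K+\sqrt{K/M}\big).$$
For $\nu\ge2$ the factor cannot be reduced in front of either term. Thus one control variable causes no amplification in $K$, whereas three can force $M$ to be a power of $K$ with exponent proportional to $T$. The exponent $1/2$ of BKS can be improved for each VC class, but no smaller exponent serves all of them.

We also identify which trigonometric bases are affected. In particular, cubic Fourier sums are stable for any number of Lipschitz controls, while spherical sums need not be. All our lower bounds concern the specified algorithms and are not minimax bounds.

Sections 2 and 3 describe the problem and the algorithms. Section 4 gives the upper bounds, Section 5 the lower bounds, and Section 6 treats the choice of basis. Proofs are collected in the Appendix.

## 2 Basic setup

Let $X_0,\dots,X_T$ be a Markov chain on $S$ with reference kernel $P^*$ and marginal laws $p_r$, where $T\ge2$. We allow $X_0$ to be random; a deterministic start is obtained by prefixing one date. An action $a\in A$ produces the kernel
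$$P^a(x,dy)=\varphi(x,y,a)P^*(x,dy).$$
For running rewards $f_r$ and stopping rewards $g_r$, the value functions satisfy $h_T=g_T$ and
$$h_r(x)=\max\Big\{g_r(x),\ \sup_a\,[f_r(x,a)+C_r(x,a)]\Big\},\qquad C_r(\cdot,a)=P^ah_{r+1}.$$
A problem has *no early stopping* if $g_r=-\infty$ for $r<T$. We assume that suprema are measurable and that measurable maximizers exist where they are used. This holds in the examples used for our theorems.

At date $r$ we use $K\ge3$ functions $\psi=(\psi_1,\dots,\psi_K)^\top$, orthonormal in $L_2(p_r)$. Let $\Pi=\Pi_r$ be the orthogonal projection onto their span. The norm $\|\cdot\|_q$ refers to the marginal law at the relevant date. Define
$$\gamma_q=\max_{r<T}\Big\|\sup_a|C_r(\cdot,a)-\Pi_rC_r(\cdot,a)|\Big\|_q,\qquad N_q=\max_{r<T}\|\Pi_r\|_{L_q\to L_q}.$$
The quantity $\gamma_2$ is the approximation error $\gamma_K$ of BKS.

Write $\varphi_a=\varphi(\cdot,\cdot,a)$ and fix $B\ge1$. We always assume

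**(A)** $0\le\varphi\le B$, $|h_r|\le B$, and $|\psi(x)|^2\le BK$.

The size of the control set is described by one of two conditions.

**(V$_\nu$)** For every probability measure $Q$ on $S\times S$ and $0<\rho\le1$, the class $\{\varphi_a\}$ contains a $\rho$-net in $L_2(Q)$ with at most $(B/\rho)^\nu$ elements.

**(L$_\nu$)** $A=[0,1]^\nu$ and $|\varphi_a-\varphi_b|\le B|a-b|_\infty$.

Condition (L$_\nu$) implies (V$_\nu$). Remark 5.5 compares (V$_\nu$) with the hypothesis of BKS.

Positive constants $c,C$ may depend on $B,\nu,q,T$ and on the parameters $\eta,d$ of Section 5. They never depend on $K$ or $M$.

## 3 Regression algorithms

At each date we draw $M\ge3$ new independent reference paths. As in Corollary 4.8 of BKS, $K$ is at most about $\sqrt M$. Precisely, we assume throughout that
$$M\ge K^2\log M. \tag{3.1}$$

Write $(X,Y)=(X_r,X_{r+1})$, with sample copies $(X^m,Y^m)$. Set
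$$\Gamma=\frac1M\sum_m\psi(X^m)\psi(X^m)^\top,\qquad \Omega=\{\lambda_{\min}(\Gamma)\ge1/2\}.$$
The truncated least squares fit of a response $Z$ is
$$R[Z](x)=\sum_mw_m(x)Z^m,\qquad w_m(x)=\frac{1_\Omega}{M}\,\psi(x)^\top\Gamma^{-1}\psi(X^m).$$

Start with $Z_T=g_T(X_T)$. Given $Z_{r+1}$, put
$$\widehat C_r(\cdot,a)=R[\varphi_a(X,Y)Z_{r+1}],$$
as in (3.7) of BKS. Let $\widehat a_r(x)$ maximize $f_r(x,\cdot)+\widehat C_r(x,\cdot)$. Abbreviate $\widehat f(x)=f_r(x,\widehat a_r(x))$ and $\widehat\varphi=\varphi(X,Y,\widehat a_r(X))$. The three algorithms differ in the next response.

**I. Value iteration.** Take $Z_r=\widehat h_r(X)$, where $\widehat h_r=\max\{g_r,\sup_a[f_r+\widehat C_r]\}$. This is the recursion considered in the proof of Theorem 4.1 of BKS.

**II. Double regression.** Take $Z_r=\max\{g_r,\widehat f+\widetilde R[\widehat\varphi Z_{r+1}]\}(X)$, where $\widetilde R$ uses a second independent sample. This is (3.12) of BKS.

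**III. Realized rewards.** For problems with no early stopping, take $Z_r=\widehat f(X)+\widehat\varphi Z_{r+1}$. This is the Longstaff–Schwartz scheme of Section 3.2.2 of BKS, with fresh paths at each date.

For a problem with no early stopping, the *loss* of an algorithm is $\mathrm E\,h_0(X_0)$ minus the expected reward of the control $(\widehat a_r)$, averaged over the samples.

## 4 Convergence analysis

For each fixed action, $\Pi P^a$ is bounded on $L_2$ independently of $K$. Amplification arises because the action is chosen after the projection, separately at each state. The following maximal inequality measures this effect.

**Lemma 4.1.** *For bounded $v$ we have*
$$\Big\|\sup_a|\Pi P^av|\Big\|_q\le C\Lambda\|v\|_q$$
*in each of the following cases:*

1. *(V$_\nu$) holds, $q=2$ and $\Lambda=\Lambda_\nu(K)$;*
2. *(L$_\nu$) holds, $2\le q<\infty$, $q>\nu$ and $\Lambda=N_q$;*
3. *(L$_\nu$) holds, $q=\nu\ge2$ and $\Lambda=N_\nu\log K$.*

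The proof uses chaining as in the Rademacher–Menshov inequality. The exponent $1/2-1/\nu$ also occurs in the discrepancy bounds of Matoušek (1995).

**Theorem 4.2.** *In each case of Lemma 4.1, Algorithm I satisfies*
$$\big(\mathrm E\|\widehat h_r-h_r\|_q^2\big)^{1/2}\le C\Lambda^{T-r-1}\big(\gamma_q+\sqrt{K/M}\big),\qquad r<T.$$
*If there is no early stopping and $|f_r|\le B$, the same bound with $r=0$ holds for the loss of Algorithm III.*

## 5 Lower bounds

### 5.1 A class of test problems

Let $S=S_+\cup S_-$, where $S_+=[0,1)^d$ is regarded as a torus and $S_-$ is a disjoint translate of it. Let $\mu$ be the uniform law on $S$. We write $|H|$ for the Lebesgue measure of $H\subset S_+$.

Put $\chi=\pm1$ on $S_\pm$. Let $\zeta$ equal $1$ on one half of each cube and $-1$ on the other half. Under $\mu$, the signs $\chi$ and $\zeta$ are independent and centered.

Under the reference measure, the states $X_r$ are independent with law $\mu$. There is no early stopping. Fix $0<\eta\le1/2$ and set
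$$\varphi(x,y,a)=1+\eta\,u_a(x)\chi(y).$$
Here $|u_a|\le1$ and $u_a=0$ on $S_-$. We call $\{u_a\}$ a *test family* if it is closed under change of sign and contains $0$ and $1_{S_+}$. The control only changes the probability of visiting $S_+$ at the next date:
$$P^av=\mu(v)+\eta\,\mu(\chi v)\,u_a. \tag{5.1}$$

For a finite symmetric set $F\subset\mathbb Z^d$ containing $0$, we regress on $1_{S_-}$ and the real trigonometric polynomials on $S_+$ with frequencies in $F$. Then $K=\#F+1$, the normalized basis functions are bounded by $2$, and $|\psi|^2\le2K$. On $S_+$ we have $|\psi|^2=2(K-1)$, and $\Pi$ is the Fourier partial sum over $F$.

**Definition 5.1.** A test family has *gain* $\alpha>0$ if there are a set $G\subset S_+$ with $|G|\ge1/8$ and a measurable map $x\mapsto a(x)$ such that
$$(\Pi u_{a(x)})(x)\ge\alpha,\qquad x\in G.$$

Every test family has gain $1$. By Cauchy–Schwarz, every gain satisfies $\alpha\le\sqrt K$.

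**Theorem 5.2.** *Consider a test family with gain $\alpha$, and let $K$ be sufficiently large.*

*(i) If $f_r=0$ and $g_T=\zeta$, then all $C_r$ vanish, and Algorithm I satisfies*
$$\mathrm E\|\widehat h_r-h_r\|_1\ge c\,\alpha^{T-r-1}\sqrt{K/M},\qquad r<T.$$

*(ii) If $f_r=0$ and $g_T=t\chi$ with $0<t\le1$, then Algorithm I satisfies*
$$\mathrm E\|\widehat h_r-h_r\|_1\ge t\,(c\,\alpha^{T-r}-1),\qquad r<T.$$

*(iii) Let $g_T=\zeta$, and let $\alpha$ exceed a constant depending on $T,\eta$. There are running rewards $-1\le f_r\le0$, depending on $K,M,\alpha$, such that all $C_r$ vanish and Algorithms II and III both have loss at least*
$$c\min\big\{1,\alpha^{T-1}\sqrt{K/M}\big\}.$$

Algorithm II separates the choice of an action from its evaluation, as in van Hasselt (2010). Algorithm III uses unbiased rewards of the computed control. Part (iii) shows that neither device removes the amplification.

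### 5.2 Sharpness of the convergence rates

**Theorem 5.3.** *Let $\nu\ge2$, $d=1$ and $0<\eta\le1/2$. The frequency pairs $\pm k$ can be ordered so that the following holds for the first $K$ basis functions, for all large even $K$. Each assertion is realized by a problem satisfying (A) and (V$_\nu$) with $B=6$, and $|\varphi-1|\le\eta$.*

*(i) All $C_r$ vanish, and for $r<T$ Algorithm I has*
$$\mathrm E\|\widehat h_r-h_r\|_1\ge c\,\Lambda_\nu(K)^{T-r-1}\sqrt{K/M}.$$

*(ii) For $r<T$ Algorithm I has*
$$\mathrm E\|\widehat h_r-h_r\|_1\ge c\,\Lambda_\nu(K)^{T-r-1}\gamma_2,$$
*where $\gamma_2>0$ is independent of $M$ and may be taken arbitrarily small.*

*(iii) All $C_r$ vanish, and Algorithms II and III have loss at least*
$$c\min\big\{1,\Lambda_\nu(K)^{T-1}\sqrt{K/M}\big\}.$$

*For integer $\nu\ge3$, these problems can be chosen to satisfy (L$_\nu$); they then depend on $K$. For real $\nu>2$, assertion (i) is also realized by a single problem satisfying (V$_\nu$), independent of $K$ and $M$.*

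Combining the last statement with Theorem 4.2 gives an exact sample size requirement.

**Corollary 5.4.** *For that single problem, let $K\to\infty$ through even values, subject to (3.1). Then Algorithm I satisfies $\mathrm E\|\widehat h_0-h_0\|_2\to0$ if and only if*
$$M\big/K^{1+(T-1)(1-2/\nu)}\to\infty.$$

**Remark 5.5.** The BKS preprint imposes the VC condition on the sections $y\mapsto\varphi(x,y,a)$. All our test problems satisfy this, since the sections lie on the segment $\{1+s\chi:|s|\le\eta\}$.

An upper bound needs a condition in both variables. Indeed, let $u_a$ range over the indicators of finite subsets of $S_+$, and let $g_T=1$, so that $C_{T-1}=1$. Choose the set of sample points $X^m\in S_+$ with $Y^m\in S_+$. The responses for this action are $1+\eta1_{S_+}(X^m)1_{S_+}(Y^m)$. For fixed $K$, their fit tends to $1+\eta/2$ on $S_+$.

We also omit the requirement that the infinite basis be a VC class. An infinite system whose Gram eigenvalues are bounded away from zero is not totally bounded.

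## 6 The choice of basis

Keep the space $S$ and the basis given by $F$. For an integer $\nu\ge2$, consider all problems with $p_r=\mu$ and $\gamma_2=0$ that satisfy (A) and (L$_\nu$) with $B=6$. Their reference states need not be independent. Let $\mathcal W_\nu(F,M)$ be the supremum of $\mathrm E\|\widehat h_0-h_0\|_2$ for Algorithm I over these problems.

**Theorem 6.1.** *For every $F$ with $K$ sufficiently large,*
$$c\Big(\frac{N_\nu}{\log^2K}\Big)^{T-1}\sqrt{\frac KM}\ \le\ \mathcal W_\nu(F,M)\ \le\ C\,(N_\nu\log K)^{T-1}\sqrt{\frac KM}.$$

Although the fit and the error are both measured in $L_2$, stability is therefore decided in $L_\nu$. The two standard ways of truncating a Fourier series behave differently.

**Theorem 6.2.** *Let $n$ be sufficiently large.*

*(i) If $F=\{k:|k|_\infty\le n\}$, then $c\sqrt{K/M}\le\mathcal W_\nu(F,M)\le C\sqrt{K/M}$.*

*(ii) If $d\ge2$ and $F=\{k:|k|_2\le n\}$, then*
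$$\mathcal W_\nu(F,M)\ge c\,K^{(T-1)\left(\frac12-\frac1{2d}-\frac1\nu\right)}\sqrt{K/M}.$$

The exponent in (ii) is positive when $(d-1)(\nu-2)>2$, for instance with five state variables and three controls. Enlarging the ball to its circumscribed cube multiplies $K$ by a bounded factor and removes the amplification.

## 7 Appendix

The classical results used below are stated in Section 7.6.

### 7.1 Proof of Lemma 4.1

Normalize $\|v\|_q=1$ and put $\Phi_a=\Pi P^av$.

In case 1, let $Q(dx,dy)=v(y)^2P^*(x,dy)p_r(dx)$ and $\varrho(a,b)=\|\varphi_a-\varphi_b\|_{L_2(Q)}$. Jensen's inequality and (A) give
$$\|\Phi_a\|_2\le B,\qquad\|\Phi_a-\Phi_b\|_2\le\varrho(a,b),\qquad\|\Phi_a-\Phi_b\|_\infty\le\sqrt{BK}\,\varrho(a,b).$$

Choose $2^{-j}$-nets $A_j$ with at most $(B2^j)^\nu$ elements, for $0\le j\le J$. Link each point of $A_j$ to a nearest point of $A_{j-1}$. Bound the largest increment at each level by the square root of the sum of the squared increments. For the remaining step from $a$ to $A_J$, use the uniform bound. This yields
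$$\Big\|\sup_a|\Phi_a|\Big\|_2\le C\sum_{j=0}^J2^{j(\nu/2-1)}+C\sqrt K\,2^{-J}.$$
Taking $2^J\asymp K^{1/\nu}$ proves case 1.

Under (L$_\nu$) we have $|P^av-P^bv|\le B|a-b|_\infty P^*|v|$, and $P^*$ is a contraction from $L_q(p_{r+1})$ to $L_q(p_r)$. Repeat the argument with nets of the cube and sums of $q$-th powers:
$$\Big\|\sup_a|\Phi_a|\Big\|_q\le CN_q\sum_{j=0}^J2^{j(\nu/q-1)}+C\sqrt K\,2^{-J}.$$
Taking $2^J\asymp\sqrt K$ proves cases 2 and 3. ∎

### 7.2 Proof of Theorem 4.2

On $\Omega$, the operator $R$ reproduces the span of $\psi$. Its definition gives
$$\sum_mw_m(x)^2=\frac{1_\Omega}M\psi(x)^\top\Gamma^{-1}\psi(x)\le\frac{2BK}M,\qquad |w_m(x)|\le\frac{2BK}M. \tag{7.1}$$
Least squares contracts the empirical norm, so
$$\|R[Z]\|_2^2\le\frac2M\sum_m(Z^m)^2. \tag{7.2}$$
The matrix Chernoff bound and $K\le\sqrt M$ give
$$\mathrm P(\Omega^c)\le Ke^{-M/(8BK)}\le CM^{-2}. \tag{7.3}$$

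**Lemma 7.1.** *Assume (V$_\nu$) and $2\le q<\infty$. For bounded deterministic $v$, put $\Delta_a=P^av-\Pi P^av$ and $\Delta^*=\sup_a|\Delta_a|$. Then*
$$\Big(\mathrm E\Big\|\sup_a\big|R[\varphi_av(Y)]-\Pi P^av\big|\Big\|_q^2\Big)^{1/2}\le C\min\Big\{\sqrt{\tfrac KM}\|v\|_\infty,\ \|v\|_2\Big\}+C\|\Delta^*\|_2.$$

*Proof.* Since $|\Pi P^av|\le C\sqrt K\|v\|_2$, the event $\Omega^c$ contributes at most $C\sqrt K\|v\|_2/M$. On $\Omega$, the difference to be estimated equals
$$R[\varphi_av(Y)-P^av(X)]+R[\Delta_a(X)].$$

*The first term.* Given the design $(X^m)$, its summands are independent and centered. Symmetrization in the norm $\|\sup_a|\cdot|\|_q$ reduces the estimate to one for
$$\sum_m\varepsilon_mw_m(x)v(Y^m)\varphi_a(X^m,Y^m),$$
where the $\varepsilon_m$ are independent random signs.

Fix the sample and $x$, and set $\sigma(x)^2=\sum_mw_m(x)^2v(Y^m)^2$. Apply (V$_\nu$) to the measure with masses proportional to these summands. By Dudley's inequality, the $q$-th moment over the signs of the supremum in $a$ is at most $C\sigma(x)^q$.

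After integration in $x$ and Jensen's inequality, the conditional second moment of the norm is at most $C\sup_x\sigma(x)^2$. By (7.1),
$$\mathrm E\sup_x\sigma(x)^2\le C\min\Big\{\frac KM\|v\|_\infty^2,\ \frac{K^2}M\|v\|_2^2\Big\}.$$
This suffices because $K^2\le M$.

*The second term.* We have $|R[\Delta_a]|\le2\sqrt{BK}\,|U_a|$, where
$$U_a=\frac1M\sum_m\psi(X^m)\Delta_a(X^m)$$
is centered. Symmetrize, call the resulting vector $U_a^\varepsilon$, and fix the design.

Let $\bar p$ be the average of $p_r$ and the empirical design measure. Put $s^2=\int P^*(v^2)\,d\bar p$, so that $\mathrm Es^2=\|v\|_2^2$. Apply (V$_\nu$) with $\rho=1/M$ to the normalization of $v(y)^2P^*(x,dy)\bar p(dx)$. We obtain a set $A'$ of at most $(BM)^\nu$ actions such that every $a$ has some $b\in A'$ with
$$\|P^av-P^bv\|_{L_2(\bar p)}\le s/M.$$
The empirical norm of $\Delta_a-\Delta_b$ is then at most $C\sqrt K s/M$. Hence $|U_a^\varepsilon-U_b^\varepsilon|\le CKs/M$.

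The finite maximal inequality on $A'$ now gives
$$K\,\mathrm E\sup_a|U_a|^2\le C\frac{K^2\log M}M\|\Delta^*\|_2^2+C\frac{K^3}{M^2}\|v\|_2^2.$$
By (3.1), this is at most $C\|\Delta^*\|_2^2+C(K/M)\|v\|_2^2$. ∎

For Algorithm I, put $e_r=\widehat h_r-h_r$. Then $|e_r|\le\sup_a|\widehat C_r-C_r|$, so each $e_r$ is bounded. With $h=h_{r+1}$ and $e=e_{r+1}$,
$$\begin{aligned}\widehat C_r-C_r={}&\big(R[\varphi_ah]-\Pi P^ah\big)+\big(\Pi P^ah-P^ah\big)\\&+\big(R[\varphi_ae]-\Pi P^ae\big)+\Pi P^ae.\end{aligned}$$

Condition on the previously used samples, and apply Lemma 7.1 separately to $h$ and $e$. For $e$, Lemma 4.1 and $|P^ae|\le BP^*|e|$ give $\|\Delta^*\|_2\le C\Lambda\|e\|_q$. Writing $\mathcal E_r=(\mathrm E\|e_r\|_q^2)^{1/2}$, we obtain
$$\mathcal E_r\le C\big(\gamma_q+\sqrt{K/M}\big)+C\Lambda\,\mathcal E_{r+1},\qquad\mathcal E_T=0. \tag{7.4}$$
Iteration proves the first assertion.

For Algorithm III, the responses are bounded by $C$. Given the samples, $v_r(x)=\mathrm E[Z_r\mid X_r=x]$ is the value of the computed control. Put $e_r=v_r-h_r$. The choice of $\widehat a_r$ implies
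$$|e_r|\le2\sup_a|\widehat C_r-C_r|+BP^*|e_{r+1}|.$$

The decomposition of $\widehat C_r-C_r$ has one extra term, $R[\varphi_a(Z_{r+1}-v_{r+1}(Y))]$. Its summands are centered given the design. The estimate of the first term in Lemma 7.1, with $Z_{r+1}-v_{r+1}(Y)$ in place of $v(Y)$, bounds it by $C\sqrt{K/M}$. Thus (7.4) holds again, and the loss is at most $\mathcal E_0$. ∎

### 7.3 Proof of Theorem 5.2

Let $\mathcal G_r$ be generated by the samples used at dates $r,\dots,T-1$. We follow the scalar
$$\theta_r=\mathrm E[\chi(X_r)Z_r\mid\mathcal G_r].$$
In a test problem, $(Y,Z_{r+1})$ is independent of $X$ given $\mathcal G_{r+1}$. The matrix $\Gamma$ is block diagonal, so the fits on $S_+$ and $S_-$ are separate. We take $K$ large enough that $\mathrm P(\Omega)\ge3/4$.

**Two preliminary estimates.** For deterministic $|u|\le1$ and every $x$,
$$\mathrm E\,|R[u(X)](x)-\Pi u(x)|^2\le C. \tag{7.5}$$
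Indeed, on $\Omega$ the difference is at most $2\sqrt{2K}$ times the length of the centered average $M^{-1}\sum_m\psi(X^m)(u-\Pi u)(X^m)$. This average has second moment at most $2K/M$. On $\Omega^c$, use (7.3).

Next, the variables $\xi^m=\chi(Y^m)\zeta(Y^m)$ are independent random signs, independent of the design. We claim that
$$\mathrm P\Big(|R[1_{S_+}\xi](x)|>\tfrac14\sqrt{K/M}\Big)\ge\tfrac3{32},\qquad x\in S_+. \tag{7.6}$$
Write $\psi=\psi(x)$. By Markov's inequality, with probability at least $1/2$ both $\Omega$ and $\psi^\top\Gamma\psi\le4|\psi|^2$ hold. On this event, Cauchy–Schwarz gives
$$\sum_mw_m(x)^2\ge\frac{|\psi|^4}{M\,\psi^\top\Gamma\psi}\ge\frac K{4M}.$$
The Paley–Zygmund inequality proves (7.6).

**Parts (i) and (ii).** With $Z=Z_{r+1}$,
$$\widehat h_r=R[Z]+\eta\sup_aR[u_a(X)\chi(Y)Z].$$
Given $\mathcal G_{r+1}$, the mean of the first term is a constant function, which is orthogonal to $\chi$. The second term is nonnegative and vanishes on $S_-$. Therefore
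$$\mathrm E[\theta_r\mid\mathcal G_{r+1}]=\frac\eta2\int_{S_+}\mathrm E\Big[\sup_aR[u_a\chi Z](x)\,\Big|\,\mathcal G_{r+1}\Big]dx. \tag{7.7}$$

For $x\in G$, insert the function $\operatorname{sign}(\theta_{r+1})u_{a(x)}$. By (7.5), the integrand is at least $(\alpha-C)|\theta_{r+1}|$. Inserting $\operatorname{sign}(\theta_{r+1})1_{S_+}$ instead gives at least $\frac34|\theta_{r+1}|$. The two bounds together imply
$$\mathrm E\theta_r\ge c\,\alpha\,\mathrm E|\theta_{r+1}|. \tag{7.8}$$

If $g_T=\zeta$, then (5.1) gives $C_r=0$ and $h_r=0$ for $r<T$. By (7.6) and (7.7), $\mathrm E\theta_{T-1}\ge c\sqrt{K/M}$. Iterating (7.8) and using $\|\widehat h_r\|_1\ge|\theta_r|$ proves (i).

If $g_T=t\chi$, then $\theta_T=t$ and $|h_r|\le t$. Iterating (7.8) proves (ii).

**Part (iii).** We charge a fixed cost for intervening:
$$f_r(x,a)=-c_r\,1_{S_+}(x)\,1_{\{u_a\not\equiv0\}}.$$
Here
$$c_r=\frac\eta4\,\tau^{T-1-r}\sqrt{K/M},\qquad\tau=\min\Big\{\frac{\eta\alpha}{256},\ (M/K)^{1/(2T-2)}\Big\}.$$
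Then $c_r\le1$. By (5.1), $C_r=0$ and $h_r=0$ for $r<T$.

Let $D_r$ be the set of $x\in S_+$ at which $\widehat a_r(x)$ incurs the cost. Comparison with the zero action shows that
$$\eta\sup_aR[u_a\chi Z_{r+1}](x)>c_r\quad\Longrightarrow\quad x\in D_r. \tag{7.9}$$
The terminal reward has mean zero under every control. Hence the loss is at least $\frac12c_0\mathrm E|D_0|$, and it suffices to bound $\mathrm E|D_0|$ away from zero.

All limits below are as $\alpha\to\infty$, uniformly for fixed $T,\eta$. Since $K\ge\alpha^2$ and $M\ge K^2$, both $K$ and $\tau$ tend to infinity. We have $\mathrm EZ_r^2\le C$, directly for Algorithm III and by (7.2) for Algorithm II.

*Step 1: the costs determine $\theta_r$.* We show that
$$\Big|\theta_r+\tfrac12c_r|D_r|\Big|\le|\theta_{r+1}|+|\delta_r|,\qquad\mathrm E\delta_r^2\le C/M. \tag{7.10}$$
Put $\bar u(x)=u_{\widehat a_r(x)}(x)$. Given $\mathcal G_{r+1}$, $\widehat a_r$ and $X$, the mean of $\widehat\varphi Z_{r+1}$ is a constant plus $\eta\theta_{r+1}\bar u(X)$. For Algorithm III, this proves (7.10) with $\delta_r=0$.

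For Algorithm II, the fit of the constant is orthogonal to $\chi$, and $\eta\|\widetilde R[\bar u]\|_2\le1$ by (7.2). The remainder $\delta_r$ is a sum of conditionally independent centered responses with coefficients $\mu(\chi\widetilde w_m)$. With $b=\mu(\chi\psi)$, Bessel's inequality gives $|b|\le1$, so
$$\sum_m\mu(\chi\widetilde w_m)^2=\frac{1_{\widetilde\Omega}}M\,b^\top\widetilde\Gamma^{-1}b\le\frac2M.$$
This proves (7.10).

Now $\theta_T=0$, $M^{-1/2}=o(c_{T-1})$ and $c_{r+1}=o(c_r)$. Backward induction gives
$$\theta_r=-\tfrac12c_r|D_r|+o_{\mathrm P}(c_r). \tag{7.11}$$

*Step 2: noise causes the first interventions.* By (7.6) and (7.9), $\mathrm E|D_{T-1}|\ge3/32$. Consequently
$$\mathrm P(|D_{T-1}|\ge1/32)\ge1/16.$$

*Step 3: interventions cause more expensive ones at the preceding date.* For $r\le T-2$, let
$$H=\{|\theta_{r+1}|\ge c_{r+1}/128\}\in\mathcal G_{r+1}.$$
By (7.11), $H$ contains $\{|D_{r+1}|\ge1/32\}$ up to an event of probability $o(1)$.

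Fix $x\in G$ and put $u=u_{a(x)}$. On $H$,
$$\frac{R[u\chi Z_{r+1}](x)}{\theta_{r+1}}=R[u](x)+\frac{R[u\,(\chi Z_{r+1}-\theta_{r+1})](x)}{\theta_{r+1}}.$$
By (7.1), the last term has second moment on $H$ at most $CK/(Mc_{r+1}^2)\le C$. By (7.5) and Chebyshev's inequality, the left side exceeds $\alpha/2$ on $H$, except with probability $C/\alpha^2$. When it does, one of $\pm u$ satisfies the inequality in (7.9), because
$$\eta\alpha|\theta_{r+1}|/2\ge\eta\alpha c_{r+1}/256\ge c_r.$$
Integration in $x$ gives $\mathrm E[1_H|G\setminus D_r|]\le C/\alpha^2$. Since $|G|\ge1/8$,
$$\mathrm P(|D_r|\ge1/32)\ge\mathrm P(|D_{r+1}|\ge1/32)-o(1).$$

Steps 2 and 3 give $\mathrm E|D_0|\ge c$. Finally, $c_0\ge c\min\{1,\alpha^{T-1}\sqrt{K/M}\}$. ∎

### 7.4 Proof of Theorem 5.3

We first turn a large partial sum into a Lipschitz test family.

**Lemma 7.2.** *Let $\nu,J$ be positive integers. Suppose that $|w|\le1$ on $S_+$ and $|\{|\Pi w|\ge t\}|\ge1/J$. Then some test family has gain $tJ^{-1/\nu}$ and satisfies (L$_\nu$) with $B=6$.*

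*Proof.* The union of $J$ independent uniform translates of the level set has expected measure at least $1-e^{-1}$. Since $\Pi$ commutes with translations, there are translates $w_1,\dots,w_J$ of $w$ with $\max_j|\Pi w_j|\ge t$ on a set of measure at least $1/2$.

Divide $[0,1/2]^\nu$ into $\lceil(2J)^{1/\nu}\rceil^\nu$ equal cubes. Their half-side is at least $J^{-1/\nu}/12$. Assign the functions $\pm J^{-1/\nu}w_j$ to $2J$ of them. Assign $\pm1_{S_+}$ to $[1/2,3/4]^\nu$ and $[3/4,1]^\nu$.

On each assigned cube, let $u_a$ be the assigned function times the pyramid in $a$ that equals $1$ at the center and $0$ on the boundary. Elsewhere put $u_a=0$. Then $|u_a-u_b|\le12|a-b|_\infty$, and $12\eta\le6$. ∎

**The case $\nu>2$.** Let $(s_k)$ be the Rudin–Shapiro signs. Give the frequency $k\ge1$ rank $k$ if $s_k=1$, and rank $4k$ otherwise. Order the frequencies by rank, breaking ties arbitrarily.

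Suppose that the last frequency included in $F$ has rank $n$. Choose a power of two $m$ with $2m<n\le4m$. Then $K\asymp m$, and a frequency $k\in(m,2m]$ belongs to $F$ exactly when $s_k=1$. The function
$$W_m(x)=\frac1{13\sqrt m}\sum_{m<k\le2m}s_k\cos2\pi kx$$
satisfies $|W_m|\le1$. Evaluation at zero shows that at least $m/3$ of its signs are positive when $m$ is large. For $|x|\le1/(12m)$, each cosine is at least $1/2$, so
$$\Pi W_m(x)\ge\sqrt m/78.$$
For integer $\nu$, Lemma 7.2 with $J=6m$ gives a Lipschitz family of gain $cK^{1/2-1/\nu}$.

For real $\nu>2$, take the single family consisting of $0$, $\pm1_{S_+}$ and
$$\pm m^{-1/\nu}W_m\Big(\cdot-\frac j{6m}\Big),\qquad m=1,2,4,\dots,\quad0\le j<6m.$$
It has gain $cK^{1/2-1/\nu}$ for every large even $K$. The members with $m\ge\rho^{-\nu}$ lie uniformly within $\rho$ of zero. There are at most $3+24\rho^{-\nu}$ others, so (V$_\nu$) holds with $B=6$.

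**The case $\nu=2$.** Take $F=\{-n,\dots,n\}$ and $\omega=(2n+1)\pi$. Let the family consist of $0$, $\pm1_{S_+}$ and $\pm u_t$, where
$$u_t(y)=1_{[0,t]}(y)\cos\omega y,\qquad 0\le t<1.$$
For a probability measure $Q$ on $S$, group the parameters by the value of $\lfloor Q([0,t])/\rho^2\rfloor$. This gives a $\rho$-net with at most $7\rho^{-2}$ elements, and proves (V$_2$).

For $1/4\le x\le1/2$, the formula for the Dirichlet kernel gives
$$\Pi u_x(x)=\sin\omega x\int_0^x\frac{\sin^2\omega z}{\sin\pi z}\,dz+\cos\omega x\int_0^x\frac{\sin2\omega z}{2\sin\pi z}\,dz.$$
The first integral is at least $c\log n$. The second is bounded: its successive half-waves alternate and decrease, and the first is $O(1)$. The set of $x\in[1/4,1/2]$ with $|\sin\omega x|\ge1/2$ has measure tending to $1/6$. The family therefore has gain $c\log K$ for large $K$.

**Conclusion.** In both cases the gain is $c\Lambda_\nu(K)\to\infty$. Theorem 5.2 gives (i) and (iii).

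For (ii), take $g_T=t\chi$. Lemma 4.1 and $|h_r|\le t$ give $\gamma_2\le Ct\Lambda_\nu(K)$. Also $\gamma_2>0$, because $C_{T-1}(\cdot,a)=\eta tu_a$ and the gain exceeds $1$. Theorem 5.2(ii) now proves the claim for every $0<t\le1$. ∎

### 7.5 Proofs of Theorems 6.1 and 6.2

The upper bound in Theorem 6.1 is Theorem 4.2 with $q=\nu$.

For the lower bound, we work on the torus $S_+$ with Lebesgue measure. This does not change $N_\nu$. Define
$$\beta_0=\sup_{|w|\le1,\ t>0}t\,|\{|\Pi w|\ge t\}|^{1/\nu},\qquad\beta_1=\sup_{|w|\le1}\|\Pi w\|_\nu,\qquad\beta_2=\sup_{|H|>0,\ |w|\le1_H}\frac{\|\Pi w\|_\nu}{|H|^{1/\nu}}.$$
These numbers are finite and at least $1$. Lemma 7.2 provides gain $\beta_0/4$. By Theorem 5.2(i), it suffices to prove $N_\nu\le C\beta_0\log^2K$. We do this in three comparisons.

*First, $\beta_1\le C\beta_0\log K$.* If $|w|\le1$, then $|\Pi w|\le\sqrt K$. Integrating the distribution function gives $\beta_1^\nu\le1+\nu\beta_0^\nu\log K$.

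*Second, $\beta_2\le C\beta_1$.* We use the random translation method of Stein (1961). Given $|w|\le1_H$, put $n=\lfloor1/|H|\rfloor$. Take independent uniform translates $(w_i,H_i)$ of $(w,H)$ and independent random signs $\varepsilon_i$, for $i\le n$. Set
$$W=\sum_i\varepsilon_iw_i,\qquad L=\sum_i1_{H_i}.$$
Since $\nu\ge2$, we have $\mathrm E|\sum_i\varepsilon_it_i|^\nu\ge\sum_i|t_i|^\nu$. Therefore
$$(\mathrm E\|\Pi W\|_\nu^\nu)^{1/\nu}\ge n^{1/\nu}\|\Pi w\|_\nu\ge\tfrac12|H|^{-1/\nu}\|\Pi w\|_\nu.$$

On the other hand, $W$ is the sum over $k\ge1$ of the layers $\operatorname{sign}(W)\min\{(|W|-k+1)^+,1\}$. The $k$-th layer is bounded in absolute value by $1_{\{L\ge k\}}$, and
$$\mathrm E|\{L\ge k\}|\le\binom nk|H|^k\le\frac1{k!}.$$
Minkowski's inequality gives, for every $k_0$,
$$(\mathrm E\|\Pi W\|_\nu^\nu)^{1/\nu}\le k_0\beta_1+\beta_2\sum_{k>k_0}(k!)^{-1/\nu}.$$
Choose $k_0$ so that the sum is at most $1/4$. Taking the supremum over $w,H$ yields $\beta_2\le4k_0\beta_1$.

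*Third, $N_\nu\le C\beta_2\log K$.* Let $\|v\|_\nu=1$. Split $v$ over the set $\{|v|\le1\}$, the sets $\{2^{j-1}<|v|\le2^j\}$ for $1\le j\le\lceil\log_2K\rceil$, and the remainder. By Markov's inequality, each bounded piece contributes at most $2\beta_2$ to $\|\Pi v\|_\nu$. The remainder has $L_1$ norm at most $1/K$. It contributes at most $1$, since the kernel of $\Pi$ is bounded by $K$. This proves Theorem 6.1.

For Theorem 6.2(i), M. Riesz's theorem in each coordinate gives $N_{\nu+1}\le C$. The upper bound follows from Theorem 4.2. The lower bound follows from Theorem 5.2(i) and Lemma 7.2 with $w=1$ and $t=J=1$.

For (ii), let $w$ be the sign of the spherical Dirichlet kernel, and let $\ell$ be the $L_1$ norm of that kernel. Then
$$\Pi w(0)=\|\Pi w\|_\infty=\ell\ge cn^{(d-1)/2}.$$
By Bernstein's inequality, $\Pi w(x)\ge\ell/2$ for $|x|_\infty\le1/(4\pi dn)$. Since $K\asymp n^d$, Lemma 7.2 applies with $J\le CK$ and gives gain $cK^{1/2-1/(2d)-1/\nu}$. Theorem 5.2(i) completes the proof. ∎

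### 7.6 Some results from probability and Fourier analysis

Let $\varepsilon_m$ be independent random signs. For the first four facts, see Ledoux and Talagrand (1991).

* **Symmetrization.** For independent random vectors, $\mathrm E\|\sum(\xi_m-\mathrm E\xi_m)\|^2\le4\,\mathrm E\|\sum\varepsilon_m\xi_m\|^2$.
* **Dudley's inequality.** If $\mathcal T\subset\mathbb R^M$ lies in the Euclidean ball of radius $D$ and has covering numbers $\mathcal N(\rho)$, then
$$\Big(\mathrm E\sup_{t\in\mathcal T}\Big|\sum\varepsilon_mt_m\Big|^q\Big)^{1/q}\le C_q\int_0^D\sqrt{\log(2\mathcal N(\rho))}\,d\rho.$$
* **Finite maximal inequality.** For vectors $z_{mj}$ in a Hilbert space, the Khintchine–Kahane inequality gives
$$\mathrm E\max_{j\le n}\Big|\sum_m\varepsilon_mz_{mj}\Big|^2\le C\log(2n)\max_j\sum_m|z_{mj}|^2.$$
* **Paley–Zygmund inequality.** For $t\ne0$, $\mathrm P(|\sum\varepsilon_mt_m|>|t|/2)\ge3/16$.
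* **Matrix Chernoff bound** (Tropp (2012)). Suppose independent positive semidefinite $K\times K$ matrices have norm at most $b$, and their sum has mean $I$. Then its smallest eigenvalue is below $1/2$ with probability at most $Ke^{-1/(8b)}$.
* **Rudin–Shapiro signs** (Rudin (1959)). There are $s_k=\pm1$ with $|\sum_{k=1}^ns_ke^{2\pi ikx}|\le5\sqrt n$ for all $n,x$.
* **Spherical Lebesgue constants** (Babenko (2018)). For $d\ge2$, the $L_1$ norm of $\sum_{|k|_2\le n}e^{2\pi ik\cdot x}$ is at least $c_dn^{(d-1)/2}$.
* **M. Riesz's and Bernstein's inequalities** (Zygmund (1959)). The ordinary Fourier partial sums on the circle are uniformly bounded on $L_q$ for $1<q<\infty$. A trigonometric polynomial $p$ of degree $n$ and period $1$ satisfies $\|p'\|_\infty\le2\pi n\|p\|_\infty$.
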